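# On Testing Degree of a Response Surface with a Maximum: Central Points of Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—A factorial design with a central point detects every concave quadratic term, although it cannot estimate the quadratic model. We find what replaces this design for a response of even degree $d=2m$ in $n$ factors. If the response has a maximum, the least number of design points that guarantees some power is exactly $\binom{n+m}{n}+\binom{n+m-1}{n}$. If the response is concave, it is exactly $n(d-1)+2$. In the concave case, $d-2$ more points give a maximin design on the cube for the spectral norm, whenever a Hadamard matrix of order $n+1$ exists. If only a maximum is assumed, $O(n^{d/2})$ points give a fixed share of the maximin non-centrality in the Frobenius norm, while its full value requires at least a constant times $n^d$ points for $d\ge4$.

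KEYWORDS: Maximin design, central points, lack of fit, nonnegative forms, convex forms, Gaussian cubature, Hadamard matrix.

## 1. INTRODUCTION

Malyutov [13, Theorem 2.2] justifies the central points of Box and Wilson [3] by a sign argument. If a quadratic response has a maximum, its pure quadratic coefficients share a sign. The two-level factorial with half of the measurements moved to the center is then as good in the worst case as any design. For higher degrees, the same paper uses no sign information and obtains a maximin design with $(d+1)^n$ points.

We ask what the sign information is worth in higher degree. *How few points suffice to test the degree of a response that has a maximum, or is concave, and how much power can they provide?*

Section 2 states the problem and the answers. Section 3 builds concentric designs from a one-dimensional identity. Sections 4 and 5 find the minimal designs and, for a concave response, nearly minimal maximin ones. Section 6 studies the power when only a maximum is assumed. Two auxiliary facts are proved in Appendices A1 and A2.

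## 2. DISCRIMINATION BETWEEN CONSECUTIVE DEGREES UNDER A SHAPE RESTRICTION

Throughout, $d=2m\ge2$. Let $\Pi_j$ be the space of real polynomials of degree at most $j$ in $n$ variables, so $\dim\Pi_j=\binom{n+j}{n}$. The operability region $X\subset\mathbb R^n$ has nonempty interior. A design $\varepsilon$ is a fixed probability measure on $X$ with finite support. Its *size* is the number of support points, at which measurements may be repeated.

Write the response as $\eta=q-P$, where $q\in\Pi_{d-1}$ and $P$ is a form of degree $d$. Under independent normal errors of equal variance, the power of the F-test of the hypothesis $P=0$ increases with the normalized non-centrality parameter

$$\Delta(\varepsilon,P)=\min_{q\in\Pi_{d-1}}\int(P-q)^2\,d\varepsilon=\int\rho(P)^2\,d\varepsilon .$$

Here $\rho(P)$ is the residual of $P$ after orthogonal projection onto $\Pi_{d-1}$ in $L^2(\varepsilon)$.

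If $\eta$ has a maximum on $\mathbb R^n$, then $P$ lies in the cone $\mathcal N$ of nonnegative forms. If $\eta$ is concave on $\mathbb R^n$, then $P$ lies in the cone $\mathcal C\subseteq\mathcal N$ of convex forms. Both facts follow by letting $s\to\infty$ in $s^{-d}\eta(sx)$. Taking $\eta=-P$ shows that every form in each cone occurs. The cones coincide for $d=2$. For $P\in\mathcal C$, the function $P^{1/d}$ is a seminorm, being the gauge of the symmetric convex set $\{P\le1\}$.

### 2.1. Designs with a guaranteed power

We say that $\varepsilon$ *detects* a closed cone $\mathcal K$ if $\Delta(\varepsilon,P)>0$ for every nonzero $P\in\mathcal K$. By compactness, $\Delta$ then has a positive minimum over the forms of unit norm in $\mathcal K$.

Detecting all forms takes $\binom{n+d}{n}$ points. Indeed, on fewer points some nonzero element of $\Pi_d$ vanishes, and multiplication by a power of $x_1$ makes its degree exactly $d$.

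A *contrast* on a finite set $S$ is a functional $L(f)=\sum_{a\in S}c_af(a)$ that vanishes on $\Pi_{d-1}$. For $f\in\Pi_d$, the value $L(f)$ depends only on the part of $f$ of degree $d$.

**Lemma 2.1.** *Let $\mathcal K$ be $\mathcal N$ or $\mathcal C$. A design detects $\mathcal K$ if and only if its support carries a contrast that is positive on $\mathcal K\setminus\{0\}$.*

**Proof.** If $\Delta(\varepsilon,P)=0$, then $P$ agrees on the support with an element of $\Pi_{d-1}$, and all contrasts vanish at $P$.

Conversely, let $\varepsilon$ detect $\mathcal K$. The set $B$ of forms in $\mathcal K$ with mean 1 on the unit sphere is compact and convex. So is $\rho(B)$, and $0\notin\rho(B)$. Let $g$ be the point of $\rho(B)$ nearest to 0. Then $L(f)=\int fg\,d\varepsilon$ is a contrast, and $L(P)=\int\rho(P)g\,d\varepsilon\ge\int g^2d\varepsilon>0$ on $B$. ∎

Invertible affine maps preserve detection. Hence the least size of a detecting design does not depend on $X$, and we may construct such designs anywhere in $\mathbb R^n$.

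### 2.2. Maximin designs on a cube

Let $\check P$ be the symmetric $d$-linear form with $\check P(x,\dots,x)=P(x)=\sum\theta_\nu x^\nu$. We use the Frobenius and spectral norms

$$\|P\|_2^2=\sum_{i_1,\dots,i_d}\check P(e_{i_1},\dots,e_{i_d})^2=\sum_\nu\frac{\nu!}{d!}\,\theta_\nu^2,\qquad \|P\|_\infty=\max_{|u|=1}|P(u)|,$$

where $|u|$ is the Euclidean length. Both are rotatable, and the first extends the normalization of [13, Section 2.2]. The Frobenius scalar product of $P$ with $\langle u,x\rangle^d$ is $P(u)$, so $\|P\|_\infty\le\|P\|_2$.

For $X=[-1,1]^n$, a cone $\mathcal K\in\{\mathcal N,\mathcal C\}$ and either norm, define the *efficiency* of $\varepsilon$ as

$$4^{d-1}\min\{\Delta(\varepsilon,P):P\in\mathcal K,\ \|P\|=1\}.$$

A design is *maximin* if it maximizes the efficiency. Let $T_j$ be the Chebyshev polynomials.

**Lemma 2.2.** *The maximal efficiency is 1. For a maximin design and every $i$, we have $T_d(x_i)^2=1$ on the support and $\rho(x_i^d)=2^{1-d}T_d(x_i)$.*

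**Proof.** The form $x_i^d$ is convex and has norm 1, and

$$\Delta(\varepsilon,x_i^d)\le4^{1-d}\int T_d(x_i)^2d\varepsilon\le4^{1-d}.$$

The product Chebyshev design satisfies $\Delta\ge4^{1-d}\sum\theta_\nu^2$ for all forms [13, Lemmas 4.1 and 4.3], so it has efficiency 1. For a maximin design, both displayed inequalities are therefore equalities. ∎

### 2.3. Results and earlier work

We prove the following.

(1) The least size of a design detecting $\mathcal N$ is $\binom{n+m}{n}+\binom{n+m-1}{n}$. In a design of this size, a Gaussian cubature takes the place of the central point (Theorem 4.1).

(2) The least size of a design detecting $\mathcal C$ is $n(d-1)+2$ (Theorem 5.1).

(3) A Hadamard matrix of order $n+1$ yields a design of size $n(d-1)+d$ that is maximin for $\mathcal C$. This holds in the spectral norm for all even $d$, and in the Frobenius norm for $d=2,4$ (Theorem 5.2).

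(4) For $\mathcal N$, an efficiency independent of $n$ is attainable with $O(n^{d/2})$ points. For $d\ge4$, efficiency 1 in the Frobenius norm requires at least $c_dn^d$ points (Theorem 6.1).

For example, take a quartic response in 11 factors. The cubic model under test has 364 parameters, and the maximin design of [13] has $5^{11}$ points.

| Prior information | Requirement | Size |
|---|---|---|
| none | detection | 1365 (least possible) |
| a maximum | detection | 90 (least possible) |
| concavity | detection | 35 (least possible) |
| concavity | maximin in both norms | 37 |

The closest statistical result known to us is [13, Theorem 2.2], which concerns $d=2$. Small supports of E-optimal second-order designs, with no shape restriction, are studied by Dette and Grigoriev [4]. We know of no earlier results on the present question for $d\ge4$.

Several of our tools come from numerical integration. The lower bound in (1) adapts the classical argument with squares that bounds the number of cubature nodes [16]. Related bounds for the multidimensional Prouhet–Tarry–Escott problem are given in [9]. The matching construction uses the Gaussian cubatures of Berens, Schmid and Xu [1]. Other borrowed ideas are credited where they appear.

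**Remark 2.1.** The lower bounds in (1) and (2) apply to any test. Suppose that $P=q$ on the support, with $0\ne P\in\mathcal N$ and $q\in\Pi_{d-1}$. For $\delta>0$, the response $q-P-\delta|x|^d$ has a maximum and a leading form of spectral norm at least $\|P\|_\infty$. Yet it is $O(\delta)$ on the support. If $P\in\mathcal C$ and $d\ge4$, subtracting a large multiple of $|x|^2$ makes it concave, and it stays within $O(\delta)$ of a concave quadratic on the support.

## 3. ONE-DIMENSIONAL REGRESSION AND CONCENTRIC DESIGNS

The Chebyshev design [10] has nodes $s_j=\cos(j\pi/d)$, $0\le j\le d$. Its weights are $w_0=w_d=1/(2d)$ and $w_j=1/d$ otherwise. On this design $T_d(s_j)=(-1)^j$, and $T_d$ is orthogonal to the polynomials of lower degree [13, Section 3]. Hence

$$\sum_j(-1)^jw_jf(s_j)=2^{1-d}f_d\qquad\text{for } f(s)=f_ds^d+\dots+f_0.\tag{1}$$

We tilt the weights so as to remove one node. Note that $s_m=0$, and let $\tau=s_{m-1}$ be the smallest positive node. Put

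$$v_m=w_m,\qquad v_j=w_j(1+\tau/s_j)\quad(j\ne m).$$

These weights are nonnegative, they sum to 1 by symmetry, and $v_{m+1}=0$.

**Lemma 3.1.** *For $\deg f\le d$,*

$$\sum_j(-1)^jv_jf(s_j)=2^{1-d}f_d-(-1)^m\tau w_mf'(0).$$

**Proof.** The symmetry $j\mapsto d-j$ gives $\sum_{j\ne m}(-1)^jw_j/s_j=0$. Applying (1) to $(f(s)-f(0))/s$, we therefore get

$$\sum_{j\ne m}(-1)^jw_jf(s_j)/s_j=-(-1)^mw_mf'(0).$$

Multiply this by $\tau$ and add it to (1). ∎

Let $\pi$ be a design of size $H$ on the cube with mean zero. The *concentric design* $\varepsilon_\pi$ is the distribution of $s_Jh$, where $h\sim\pi$ and $J\sim(v_j)$ are independent. It consists of the center and $d-1$ scaled copies of $\pi$, so its size is at most $H(d-1)+1$.

For $d=2$ it is Box's mixture $(\pi+\delta_0)/2$. For $d=4$ the scales $1,\ 1/\sqrt2,\ 0,\ -1$ have weights $(2+\sqrt2)/16,\ 1/2,\ 1/4,\ (2-\sqrt2)/16$.

**Lemma 3.2.** *For every form $P$ of degree $d$, $\ \Delta(\varepsilon_\pi,P)\ge4^{1-d}\left(\int P\,d\pi\right)^2$.*

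**Proof.** Let $g=P-q$ with $q\in\Pi_{d-1}$. Apply Lemma 3.1 to $f(s)=g(sh)$ and average over $h$. The term $f'(0)=\langle\nabla g(0),h\rangle$ has mean zero, so

$$E[(-1)^Jg(s_Jh)]=2^{1-d}\int P\,d\pi .$$

By the Cauchy–Schwarz inequality, the square of the left side is at most $\int g^2d\varepsilon_\pi$. ∎

## 4. MINIMAL DESIGNS FOR A RESPONSE WITH A MAXIMUM

A cubature formula with positive weights is *Gaussian* of degree $2m-1$ if it is exact on $\Pi_{2m-1}$ and has only $\dim\Pi_{m-1}$ nodes. For $m=1$ its single node is the barycenter.

**Theorem 4.1.**

(1) *The least size of a design detecting $\mathcal N$ is $\binom{n+m}{n}+\binom{n+m-1}{n}$.*

(2) *In a design of this size, the contrast of Lemma 2.1 has $\binom{n+m}{n}$ positive coefficients. Its negative part is a Gaussian cubature of degree $d-1$ for its positive part.*

**Proof.** Let $L$ be a contrast positive on $\mathcal N\setminus\{0\}$. Let $S_+$ and $S_-$ be the sets of points with positive and negative coefficients.

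Suppose that a nonzero $q$ of degree $j\le m$ vanishes on $S_+$. Then $f=(x_1^{m-j}q)^2$ has degree $d$ and a nonnegative leading form, so $L(f)>0$. But $L(f)=\sum_{a\in S_-}c_af(a)\le0$. This contradiction gives $|S_+|\ge\dim\Pi_m$.

If $q\in\Pi_{m-1}$ vanishes on $S_-$, then $0=L(q^2)=\sum_{a\in S_+}c_aq(a)^2$. Thus $q$ vanishes on $S_+$, and so $q=0$. This gives $|S_-|\ge\dim\Pi_{m-1}$.

The lower bound and item (2) follow. It remains to attain the bound.

Let $\mu$ denote integration over $[-1,1]$, and let $\mu_k$ be the Gauss–Legendre rule with $k$ nodes. For $t\in\mathbb R^n$ put

$$x(t)=(\sigma_1(t),\dots,\sigma_n(t)),\qquad V(t)=\prod_{i<j}(t_i-t_j),$$

where $\sigma_j$ are the elementary symmetric polynomials. The cubatures of [1] are

$$G_k(f)=\mu_k^{\otimes n}\big[f(x(t))V(t)^2\big].$$

Since $x(t)$ is symmetric and $V$ vanishes when two coordinates coincide, $G_k$ uses $\binom kn$ points. Take $r=n+m$ and $L=G_r-G_{r-1}$. This functional uses at most $\binom{n+m}{n}+\binom{n+m-1}{n}$ points.

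**Lemma 4.1.** *There is $b>0$ such that, for every $f\in\Pi_d$ with part $P$ of degree $d$,*

$$L(f)=nb\int_{[-1,1]^{n-1}}P\big(1,\sigma_1(t'),\dots,\sigma_{n-1}(t')\big)\,V(t')^2\,dt'.\tag{2}$$

**Proof.** Each $\sigma_j$ is affine in each variable. So the symmetric polynomial $F(t)=f(x(t))V(t)^2$ has degree at most $d+2n-2=2r-2$ in each variable. On univariate polynomials of degree at most $2r-2$,

$$\mu_r=\mu,\qquad\mu_{r-1}=\mu-b\lambda .$$

Here $\lambda$ extracts the coefficient of the power $2r-2$, and $b$ is the integral of the squared monic Legendre polynomial of degree $r-1$.

The joint degree of $F$ in any two variables is at most $2d+2(2n-3)<2(2r-2)$. Thus every term of $(\mu-b\lambda)^{\otimes n}$ with two or more factors $\lambda$ annihilates $F$. By symmetry,

$$L(f)=nb\,(\mu^{\otimes(n-1)}\otimes\lambda)F .$$

Write $t=(t',t_n)$. Then $\sigma_j(t)=\sigma_j(t')+t_n\sigma_{j-1}(t')$ and $V(t)^2=V(t')^2\prod_{i<n}(t_n-t_i)^2$. Hence the coefficient of $t_n^{2r-2}$ in $F$ is the integrand in (2). ∎

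By (2), $L$ is a contrast and is nonnegative on $\mathcal N$. The map $t'\mapsto(\sigma_1(t'),\dots,\sigma_{n-1}(t'))$ has Jacobian $\pm V(t')$, so the image of $[-1,1]^{n-1}$ has nonempty interior. If $P\in\mathcal N$ and $L(P)=0$, then $P(1,\cdot)$ vanishes on an open set, and hence $P=0$. Lemma 2.1 completes the proof of the theorem. ∎

## 5. MINIMAL AND MAXIMIN DESIGNS FOR A CONCAVE RESPONSE

**Theorem 5.1.** *The least size of a design detecting $\mathcal C$ is $n(d-1)+2$.*

The lower bound uses a Hessian in the way familiar from the Lefschetz property of Gorenstein algebras [12]. The construction is a residue relation of Cayley–Bacharach type [5] on a rational curve.

**Proof.** Let $L$ be a contrast on $S$ that is positive on $\mathcal C\setminus\{0\}$. The form $F(v)=L(\langle v,x\rangle^d)$ is positive for $v\ne0$. Let $u$ minimize $F$ on the unit sphere.

The function $F(v)-F(u)|v|^d$ is nonnegative and vanishes at $u$. So the Hessian of $F$ at $u$ dominates that of $F(u)|v|^d$, which is positive definite. With $z=\langle u,x\rangle$, this says that

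$$L(z^{d-2}\ell^2)>0\quad\text{for every nonzero linear form }\ell.\tag{3}$$

We claim that the $n(d-1)+2$ polynomials

$$1,\qquad z^{j-1}x_i\quad(1\le j\le d-1,\ 1\le i\le n),\qquad z^d$$

are linearly independent on $S$. Suppose that a nontrivial combination $q$, of degree $j$, vanishes on $S$.

- If $1\le j\le d-1$, its leading form is $z^{j-1}\ell$ with $\ell\ne0$. Then $0=L(qz^{d-1-j}\ell)=L(z^{d-2}\ell^2)$, contrary to (3).
- If $j=0$ or $j=d$, then $0=L(qz^{d-j})$ is a nonzero multiple of $L(z^d)>0$, which is impossible.

Thus $|S|\ge n(d-1)+2$.

For the construction, let $N=n(d-1)+2$. Choose distinct numbers $t_1,\dots,t_N$, one in each of the intervals $(1,2),\dots,(n-1,n)$ and the rest greater than $n$. Put

$$A(t)=\prod_{i=1}^n(t-i),\qquad W(t)=\prod_{k=1}^N(t-t_k),\qquad \gamma(t)=\Big(\frac1{t-1},\dots,\frac1{t-n}\Big).$$

Let $f\in\Pi_d$ have part $P$ of degree $d$. The rational function $f(\gamma(t))A(t)^{d-1}/W(t)$ is $O(t^{-2})$ at infinity and has at most simple poles. Its residues sum to zero, so

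$$\sum_{k=1}^N\frac{A(t_k)^{d-1}}{W'(t_k)}f(\gamma(t_k))=-\sum_{i=1}^n\frac{A'(i)^{d-1}}{W(i)}P(e_i).$$

Hence the left side is a contrast on $N$ points. Both $A'(i)$ and $W(i)$ alternate in sign, and $d-1$ is odd. So all coefficients on the right have the same sign. For nonzero $P\in\mathcal C$, the seminorm $P^{1/d}$ cannot vanish on a basis. Therefore this contrast or its negative is positive on $\mathcal C\setminus\{0\}$. ∎

Theorem 5.1 says nothing about the magnitude of the power. On the cube, the best possible non-centrality costs very few extra points.

Take a Hadamard matrix of order $H\ge n+1$ whose first column consists of ones. Keep $n$ of its other columns, and let $\pi$ give weight $1/H$ to each resulting row. This is the Plackett–Burman design [15]. It has mean zero and identity covariance.

**Theorem 5.2.** *The concentric design $\varepsilon_\pi$ has size at most $H(d-1)+1$. For the cone $\mathcal C$:*

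(1) *it is maximin in the spectral norm for every even $d$;*

(2) *it is maximin in the Frobenius norm for $d=2$ and $d=4$;*

(3) *its efficiency in the Frobenius norm is at least $(d!/d^d)^2$ for every even $d$.*

**Proof.** Let $P\in\mathcal C$ and $p=P^{1/d}$. For a unit vector $u$ we have $u=\int\langle u,h\rangle h\,d\pi$ and $\int\langle u,h\rangle^2d\pi=1$. Since $p$ is a seminorm,

$$p(u)\le\int|\langle u,h\rangle|\,p(h)\,d\pi\le\Big(\int p^2d\pi\Big)^{1/2}\le\Big(\int P\,d\pi\Big)^{1/d}.$$

Thus $\|P\|_\infty\le\int P\,d\pi$, and item (1) follows from Lemmas 3.2 and 2.2.

Lemma A2.1 gives $|\check P(h_1,\dots,h_d)|\le K_d\prod_ip(h_i)$, where $K_2=K_4=1$ and always $K_d\le d^d/d!$. Using the identity covariance in each argument, we obtain

$$\|P\|_2^2=\int\check P(h_1,\dots,h_d)^2\,d\pi^{\otimes d}\le K_d^2\Big(\int p^2d\pi\Big)^d\le K_d^2\Big(\int P\,d\pi\Big)^2.$$

Items (2) and (3) follow in the same way. ∎

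For $H=n+1$ the size is at most $n(d-1)+d$, within $d-2$ of the least size of any detecting design. For arbitrary $n$, Sylvester's matrices give $H\le2n$, and Paley's give $H=n+o(n)$.

**Remark 5.1.** For $d=2$, a maximin design of the minimal size $n+2$ exists *only if* there is a Hadamard matrix of order $n+1$. In such a design the contrast is unique up to a factor (Lemma A1.1). By Lemma 2.2, every $T_2(x_i)$ therefore equals $1$ on $S_+$ and $-1$ on $S_-$. So the design is $(\pi+\delta_0)/2$, where $\pi$ has mean zero and is supported on $n+1$ vertices, and $\Delta=\frac14(\int P\,d\pi)^2$.

Taking $P=\langle u,x\rangle^2$ shows that the covariance of $\pi$ dominates the identity. Its diagonal consists of ones, so it equals the identity. The square matrix with rows $\sqrt{\pi(h)}\,(1,h)$ is then orthogonal, and the rows $(1,h)$ form a Hadamard matrix.

## 6. POWER ON A CUBE FOR A RESPONSE WITH A MAXIMUM

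For $d=2$, Theorem 5.2 gives a maximin design for $\mathcal N=\mathcal C$ with $O(n)$ points. One might expect $O(n^m)$ points to suffice in general. They do suffice for a fixed share of the maximin value, but for the full value the quadratic case is an exception.

**Theorem 6.1.** *Consider the cone $\mathcal N$ and the Frobenius norm.*

(1) *There is a design of size at most $(d-1)(2dn)^m+1$ with efficiency at least $e^{-4d}$.*

(2) *For every even $d\ge4$ there is $c_d>0$ such that every maximin design has size at least $c_dn^d$.*

The order $n^m$ in item (1) is optimal by Theorem 4.1. The order $n^d$ in item (2) is that of the number of parameters in the full model.

**Proof of (1).** We use the convolution of orthogonal arrays, as Kuperberg [11] does for cubature. Dual BCH codes give two-level orthogonal arrays of strength $2m$ with $2^s-1$ columns and $2^{sm}$ rows [7]. So there is such an array with $dn$ columns and at most $(2dn)^m$ rows.

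Split a random row into $\xi_1,\dots,\xi_d\in\{\pm1\}^n$, and let $\pi$ be the distribution of $(\xi_1+\dots+\xi_d)/d$. It is supported in the cube and has mean zero.

For $P\in\mathcal N$, the function $f(\xi)=P((\xi_1+\dots+\xi_d)/d)$ is nonnegative and has degree at most $d$ in the signs. Hence $\int P\,d\pi=Ef=E|f|$, where the expectations are over *independent* signs.

The Walsh coefficient of $\xi_{1,i_1}\cdots\xi_{d,i_d}$ in $f$ is $d!\,d^{-d}\check P(e_{i_1},\dots,e_{i_d})$. By Parseval's identity,

$$(Ef^2)^{1/2}\ge d!\,d^{-d}\|P\|_2\ge e^{-d}\|P\|_2 .$$

Every polynomial of degree at most $d$ in independent signs satisfies $(Ef^2)^{1/2}\le e^dE|f|$ [14, Theorem 9.22]. Thus $\int P\,d\pi\ge e^{-2d}\|P\|_2$, and Lemma 3.2 gives the claim for $\varepsilon_\pi$. ∎

**Proof of (2).** Let $\varepsilon$ be maximin, of size $N$. We show that $\varepsilon$ has limited sensitivity to a certain radial form. Adding a small multiple of that form will turn an undetected form into a nonnegative one. Put $y_i=T_2(x_i)=2x_i^2-1$.

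**Lemma 6.1.** *For $i\ne j$, $\int y_iy_j\,d\varepsilon=0$.*

**Proof.** Since $d\ge4$, the form $P_t=x_i^{d-4}(x_i^2+tx_j^2)^2$ lies in $\mathcal N$ for all real $t$. The polynomial $\Delta(\varepsilon,P_t)-4^{1-d}\|P_t\|_2^2$ in $t$ is nonnegative and vanishes at $t=0$. So its derivative there is zero. As $\|P_t\|_2^2=1+O(t^2)$, Lemma 2.2 gives

$$\int T_d(x_i)\,x_i^{d-2}x_j^2\,d\varepsilon=0.$$

The function $T_d(x_i)$ is orthogonal to $\Pi_{d-1}$, so also $\int T_d(x_i)T_{d-2}(x_i)T_2(x_j)\,d\varepsilon=0$. On the support, $x_i=\cos\phi$ with $\sin d\phi=0$. Therefore $T_d(x_i)T_{d-2}(x_i)=T_2(x_i)$ there. ∎

**Lemma 6.2.** *For each $1\le k\le n$ there is a set $I$ of $k$ indices such that $Q=(\sum_{i\in I}x_i^2)^m$ satisfies*

$$\Delta(\varepsilon,Q)\le8\Big(\frac k2\Big)^d\Big(\frac1n+\frac4{k^2}\Big).$$

**Proof.** Let $\bar y$ be the average of all $y_i$, and let $\bar y_I$ be their average over $I$. Both lie in $[-1,1]$. By Lemma 6.1, $\int\bar y^4d\varepsilon\le\int\bar y^2d\varepsilon\le1/n$.

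Choose $I$ uniformly at random and fix $x$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [8, Theorem 4]. A single centered draw has variance at most 1 and fourth moment at most 4. Hence

$$E_I(\bar y_I-\bar y)^4\le\frac{4k+3k(k-1)}{k^4}\le\frac4{k^2}.$$

Since $(a+b)^4\le8(a^4+b^4)$, some $I$ satisfies $\int\bar y_I^4d\varepsilon\le8(1/n+4/k^2)$. The polynomial $(k\bar y_I/2)^m$ has leading form $Q$. Therefore

$$\Delta(\varepsilon,Q)\le(k/2)^d\int\bar y_I^d\,d\varepsilon\le(k/2)^d\int\bar y_I^4\,d\varepsilon .\qquad∎$$

We now use the fact that a random form is small on the sphere relative to its norm, as in Blekherman's volume estimates [2]. Let $U$ be the space of forms of degree $d$ in the variables $x_i$, $i\in I$, that vanish on the support and have mean zero on the unit sphere of $\mathbb R^I$. Then

$$\dim U\ge k^d/d!-N-1.\tag{4}$$

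The average of $\langle u,x\rangle^d$ over that sphere is a positive multiple of $Q$. So $U$ is orthogonal to $Q$ in the Frobenius scalar product.

For $G\in U$, let $M(G)\ge0$ be its maximum on the sphere. The form $P=M(G)Q-G$ is nonnegative. It satisfies $\|P\|_2\ge\|G\|_2$ and $\Delta(\varepsilon,P)=M(G)^2\Delta(\varepsilon,Q)$. Since $\varepsilon$ has efficiency 1,

$$\|G\|_2\le2^{d-1}M(G)\,\Delta(\varepsilon,Q)^{1/2}.\tag{5}$$

Let $G$ be a standard Gaussian vector in $U$. Then $(E\|G\|_2)^2\ge\dim U-1$, because the length of such a vector has variance at most 1. For unit vectors $u,v\in\mathbb R^I$,

$$E(G(u)-G(v))^2\le\|\langle u,x\rangle^d-\langle v,x\rangle^d\|_2^2=2-2\langle u,v\rangle^d\le d\,|u-v|^2 .$$

By the Sudakov–Fernique inequality [17, Theorem 7.2.11], of two centered Gaussian processes the one with smaller increment variances has the smaller expected supremum. Comparing with $\sqrt d\,\langle g,u\rangle$, where $g$ is standard Gaussian in $\mathbb R^I$, we get $EM(G)\le\sqrt{dk}$.

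Take expectations in (5), square, and apply (4) and Lemma 6.2. The result is

$$N+2\ \ge\ k^d\Big[\frac1{d!}-2^{d+1}d\Big(\frac kn+\frac4k\Big)\Big].$$

Put $\delta=(2^{d+3}d\cdot d!)^{-1}$ and $k=\lfloor\delta n\rfloor$. For large $n$ we have $4/k\le\delta$, and so $N+2\ge k^d/(2\,d!)$. Decreasing $c_d$ covers the finitely many remaining values of $n$. ∎

**Remark 6.1.** Two cases remain open. We do not know whether $O(n)$ points can be exactly maximin for $\mathcal C$ in the Frobenius norm when $d\ge6$. Nor do we know the order of the least size of a maximin design for $\mathcal N$ in the spectral norm when $d\ge4$.

## A1. UNIQUENESS OF THE CONTRAST

**Lemma A1.1.** *On a design of the least size detecting $\mathcal N$, the contrast is unique up to a factor.*

**Proof.** By the proof of Theorem 4.1, interpolation by $\Pi_m$ on $S_+$ and by $\Pi_{m-1}$ on $S_-$ is uniquely solvable. Let $\varphi_a$ ($a\in S_+$) and $\psi_b$ ($b\in S_-$) be the Lagrange polynomials. Note that $\sum_b\psi_b=1$.

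Applying any contrast $(c'_a)$ to $\varphi_a\psi_b\in\Pi_{d-1}$ gives

$$c'_a\psi_b(a)+c'_b\varphi_a(b)=0 .$$

The same holds for the contrast $(c_a)$ of Lemma 2.1. Hence $c'_a/c_a=c'_b/c_b$ whenever $\psi_b(a)\ne0$.

Fix a value of this ratio attained on $S_-$, and let $q$ be the sum of the $\psi_b$ having that value. Then $q$ takes only the values 0 and 1 on the support. If $j=\deg q\ge1$, the polynomial $x_1^{d-2j}(q^2-q)$ vanishes on the support and has a nonzero nonnegative leading form of degree $d$. This contradicts detection. So $q=1$, and all the ratios coincide. ∎

Consequently, $\Pi_{d-1}$ has rank $N-1$ on such a design of size $N$. Adding $\dim\Pi_{d-1}-N+1$ suitable points makes the model of degree $d-1$ estimable and preserves detection. Thus $\dim\Pi_{d-1}+1$ points suffice both to fit that model and to detect every response of degree $d$ with a maximum. As with the central point for $d=2$, one degree of freedom for lack of fit is enough.

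## A2. POLARIZATION OF CONVEX FORMS

**Lemma A2.1.** *Let $P\in\mathcal C$ and $p=P^{1/d}$. Then $|\check P(a_1,\dots,a_d)|\le K_d\prod_ip(a_i)$, where $K_d\le d^d/d!$ and $K_2=K_4=1$.*

The general bound is classical. For $d=4$, the case $a_1=a_2$, $a_3=a_4$ is due to El Khadir [6, Theorem 3.4]. The same theorem shows that one cannot take $K_8=1$.

**Proof.** By homogeneity, it suffices to bound $|\check P(a_1,\dots,a_d)|$ when all $p(a_i)\le1$. For independent signs $\xi_i$,

$$d!\,\check P(a_1,\dots,a_d)=E\Big[\xi_1\cdots\xi_d\,P\Big(\sum_i\xi_ia_i\Big)\Big],$$

and $0\le P(\sum\xi_ia_i)\le d^d$. This gives the general bound. The case $d=2$ is the Cauchy–Schwarz inequality.

For $d=4$, average $P(\sum t_ia_i)$ over the permutations of $t_1,\dots,t_4$ and over the changes of an even number of signs. The result is a convex form

$$R(t)=\alpha\sum_it_i^4+6\beta\sum_{i<j}t_i^2t_j^2+24\gamma\,t_1t_2t_3t_4,$$

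with $\alpha\le1$ and $\gamma=\check P(a_1,\dots,a_4)$. Convexity means that $\check R(x,x,y,y)\ge0$ for all $x,y$.

Take $x=e_1+e_2$. The choice $y=e_1-e_2$ gives $2\alpha-2\beta\ge0$, and the choices $y=e_3\pm e_4$ give $4\beta\pm4\gamma\ge0$. Hence $|\gamma|\le\beta\le\alpha\le1$. ∎
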